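# VARIANCE FUNCTION ESTIMATION: A SHORT PROOF OF THE DAVIDIAN–CARROLL EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many estimators of a variance function regress a transformation $T$ of absolute residuals on its expectation. Davidian and Carroll (1987) compared such estimators by means of a single asymptotic expansion. Their sketch of its proof assumes $N^{1/2}$ consistency of the estimator and borrows a linearization of residual sums from robust regression.

We give a complete proof from one exact identity, dominated convergence and the weak law of large numbers. We assume independent observations, a smooth nondegenerate model, $N^{1/2}$ consistent preliminary estimates, moment bounds, and errors that do not concentrate where $T(|x|)$ fails to be smooth. The expansion then holds for every consistent root, and such a root exists with probability tending to one. All positive powers are covered, and the errors need neither symmetry nor a density.

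For the logarithm the expansion can fail even with normal errors. Under a local Hölder condition on the error densities and a slightly stronger design condition, a separate argument gives a necessary and sufficient condition for it to hold.

## 1. INTRODUCTION

Let $Y_1,\ldots,Y_N$ be independent observations from the heteroscedastic model

$$EY_i=f(x_i,\beta);\qquad \operatorname{var}(Y_i)=\sigma^2g^2(z_i,\beta,\theta).\tag{1.1}$$

The $x_i$ and $z_i$ are fixed, $\beta$ has $p$ components, and interest centers on $\theta$. From a preliminary fit $\hat\beta_*$ one forms residuals $r_i=Y_i-f(x_i,\hat\beta_*)$ and fits a regression to the responses $T(|r_i|)$. Familiar choices are $T(x)=x^2$ (Jobson and Fuller 1980), $T(x)=x$ (Glejser 1969) and $T(x)=\log x$ (Harvey 1976).

Theorem 4.1 of Davidian and Carroll (1987), hereafter DC, expands the resulting estimator as a sum of independent terms plus a linear function of $\hat\beta_*-\beta$. DC leave the regularity conditions unstated, and their sketch sets two steps aside. Their (A.1) assumes $N^{1/2}$ consistency, a proof of which they expect to be long. Their (A.3) linearizes a weighted sum of the $T(|r_i|)$ by appeal to Ruppert and Carroll (1980) and Carroll and Ruppert (1982). The obstacle in this second step is that $T(|x|)$ may have a corner or a cusp at zero.

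The corner has been studied closely for the mean absolute deviation of one sample. Pollard (1989) and van der Vaart (1998, Example 19.25) handle it with empirical processes, while Segers (2014) gives an elementary argument specific to $|x|$. For identically distributed data, Newey and McFadden (1994, Section 7) show that a dominated differentiation remainder and Markov's inequality yield stochastic equicontinuity, which they then use in a general theory of nonsmooth estimators. These last two works are the closest to ours, and the domination idea belongs to that literature. We apply it directly to the coefficients of an exactly linear form of the estimating equation.

Under the conditions of Section 4, our conclusions are as follows.

(I). Neither of the two omitted steps needs a theory of its own. Written with secant slopes, the estimating equation has no remainder. Convergence of its coefficient matrix gives the rate and the expansion together.

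(II). A cusp is no harder than a corner. For $T(x)=x^\lambda$ with $0<\lambda<1$, the moment that dominates the secant slopes is the one already needed to write the expansion down.

(III). The logarithm requires a restriction on the smallest residuals, which $N^{1/2}$ consistency of $\hat\beta_*$ does not supply.

Section 2 shows the idea in an example, Section 3 defines the estimators, and Section 4 states the theorems. Section 5 checks the conditions for the usual methods. The whole proof of the main theorem is Appendix A, and Appendix B treats the logarithm.

## 2. AN EXAMPLE: ROOTS OF ABSOLUTE RESIDUALS IN ONE SAMPLE

Suppose $r_i=e_i-\delta$, where the errors $e_i$ are nonzero and identically distributed, and $\delta$ is the error in estimating location. Take $0<\lambda<1$. A Taylor expansion of $|r_i|^\lambda$ is awkward, because the derivative is unbounded between $e_i$ and $r_i$ whenever they differ in sign.

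However, $y^\lambda$ lies between $y$ and $1$ for $y\ge0$, so that $|y^\lambda-1|\le|y-1|$. Putting $y=|x-\delta|/|x|$ gives

$$\big|\,|x-\delta|^\lambda-|x|^\lambda\big|\le |x|^{\lambda-1}|\delta|\qquad(x\ne0,\ 0<\lambda\le1).\tag{2.1}$$

Thus $|r_i|^\lambda=|e_i|^\lambda-q_i\delta$ exactly, with a slope $q_i$ bounded by $|e_i|^{\lambda-1}$ whatever the value of $\delta$. As $\delta\to0$ the slope tends to the derivative at $e_i$. If $E|e_i|^{\lambda-1}<\infty$, dominated convergence applies to the largest discrepancy over $|\delta|\le h$ as $h\to0$. It therefore does not matter how $\delta$ depends on the data.

## 3. ESTIMATION OF θ

Let $\alpha=(\eta,\theta)$, where $\eta$ is a scale parameter, and mark true values by the subscript $0$. Write $\operatorname{ave}$ for $N^{-1}\sum_{i=1}^N$ and $|\cdot|$ for the Euclidean or operator norm. Quantities indexed by $i$ may also depend on $N$; the parameter dimensions are fixed. Put

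$$e_i=Y_i-f(x_i,\beta_0),\qquad \phi(x)=T(|x|),\qquad \psi(x)=\dot T(|x|)\operatorname{sign}(x),\qquad\psi(0)=0.$$

The responses have regression function $M_i(\alpha,\beta)$, which satisfies $M_i(\alpha_0,\beta_0)=E\phi(e_i)$.

DC weight the $i$th term by $H_i/V_i$, where $H_i$ is a vector of the same dimension as $\alpha$, and $V_i$ is a scalar that may involve a preliminary estimate $\hat\alpha_*$. To cover all such arrangements, let $\gamma=(\alpha,\alpha_*,\beta)$, $\gamma_0=(\alpha_0,\alpha_0,\beta_0)$ and $w_i(\gamma)=H_i/V_i$. Regard $f_i=f(x_i,\beta)$ and $M_i$ as functions of $\gamma$ too, and define

$$S(\gamma)=\operatorname{ave}\ w_i(\gamma)\,[\phi\{Y_i-f_i(\gamma)\}-M_i(\gamma)].\tag{3.1}$$

The estimator solves $S(\alpha,\hat\alpha_*,\hat\beta_*)=0$ in $\alpha$. We write $\hat\gamma=(\hat\alpha,\hat\alpha_*,\hat\beta_*)$.

Functions of $\gamma$ shown without an argument are evaluated at $\gamma_0$, and a prime on them denotes the Jacobian. Set

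$$u_i=\phi(e_i)-M_i,\qquad C_i=w_iu_i,$$

$$B_{1,N}=\operatorname{ave}\ w_i\frac{\partial M_i}{\partial\alpha^t},\qquad B_{2,N}=-\operatorname{ave}\ w_i\frac{\partial M_i}{\partial\beta^t},\qquad B_{3,N}=-\operatorname{ave}\ w_i\frac{\partial f_i}{\partial\beta^t}\,E\psi(e_i).$$

For the estimators DC consider, $H_i=\partial M_i/\partial\alpha$, and $B_{1,N}$ is then their matrix $\operatorname{ave}H_iH_i^t/V_i$. For other $H_i$ the form above is the correct one.

## 4. ASYMPTOTIC THEORY

### 4.1 Transformations that are finite at zero

Let $T$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Define the secant slope and its envelope by

$$q(x,\delta)=\frac{\phi(x)-\phi(x-\delta)}{\delta},\qquad q(x,0)=\psi(x),\qquad L(x)=\sup_{|\delta|\le1}|q(x,\delta)|.$$

Uniformity in the following conditions is over $i$ and $N$.

**(R1)** There are constants $K_i\ge1$ with $\operatorname{ave}K_i^2=O(1)$ and $\max K_i=o(N^{1/2})$, and a nondecreasing function $\omega$ with $\omega(0+)=0$, with the following property. On a fixed ball about $\gamma_0$, each of $F=f_i,M_i,w_i$ is continuously differentiable, and

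$$|w_i(\gamma)|\le K_i,\qquad |F'(\gamma)|\le K_i,\qquad |F'(\gamma)-F'(\gamma_0)|\le K_i\,\omega(|\gamma-\gamma_0|).$$

**(R2)** The $Eu_i^2$ are uniformly bounded, and $B_{1,N}^{-1}$ exists and is bounded for large $N$.

**(R3)** The $L(e_i)$ are uniformly integrable. For each $\varepsilon>0$ there is a compact set $D$, on a neighborhood of which $\phi$ is continuously differentiable, such that $\limsup_N\operatorname{ave}K_i^2P(e_i\notin D)\le\varepsilon$.

For a smooth model on a compact design region, (R1) holds with constant $K_i$. Condition (R3) concerns only the marginal laws of the errors. Section 5.1 reduces it to ordinary moments.

**Theorem 4.1.** *Assume (R1)–(R3), and let $\hat\alpha_*$ and $\hat\beta_*$ be any $N^{1/2}$ consistent estimators. With probability tending to one, the estimating equation has a root within $N^{-1/4}$ of $\alpha_0$. Every consistent $\hat\alpha$ with $S(\hat\gamma)=o_p(N^{-1/2})$ is $N^{1/2}$ consistent and satisfies*

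$$B_{1,N}\,N^{1/2}\begin{bmatrix}\hat\eta-\eta_0\\ \hat\theta-\theta_0\end{bmatrix}=N^{-1/2}\sum_{i=1}^NC_i+(B_{2,N}+B_{3,N})\,N^{1/2}(\hat\beta_*-\beta_0)+o_p(1).\tag{4.1}$$

This is the expansion (4.2) of DC. The errors need not be symmetric or identically distributed, the variance may depend on $\beta$, and $\hat\beta_*$ need not have an expansion of its own.

### 4.2 The logarithm

For $T(x)=\log x$ the statement itself needs attention, since $E\psi(e_i)=E(1/e_i)$ does not exist for normal errors. We replace (R3) by the following condition.

**(R4)** On a fixed interval $[-2a,2a]$, $a>0$, the $e_i$ have densities $\pi_i$ that are uniformly bounded and uniformly Hölder continuous of some order $\kappa>0$. Also, $\max K_i=O(N^\nu)$ for some $\nu<1/2$.

In $B_{3,N}$ we read $E\psi(e_i)$ as the principal value $b_i=\lim_{y\downarrow0}E[e_i^{-1}1\{|e_i|>y\}]$. This exists under (R4) and is zero for symmetric errors.

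**Theorem 4.2.** *Let $T(x)=\log x$ and assume (R1), (R2) and (R4). Let $\hat\alpha_*$ and $\hat\beta_*$ be $N^{1/2}$ consistent, and suppose that with probability tending to one no residual is zero. Fix $k\ge1$.*

*(a) A consistent $\hat\alpha$ with $S(\hat\gamma)=o_p(N^{-1/2})$ satisfies (4.1) if and only if*

$$J_N=N^{-1/2}\sum_{i=1}^N w_i(\hat\gamma)\log^+(N^{-k}/|r_i|)=o_p(1).$$

*(b) If $P(\min|r_i|\ge N^{-k})\to1$, all conclusions of Theorem 4.1 hold. Any $N^{1/2}$ consistent estimator of $\beta$ meets this requirement, with $k=p+2$, once its coordinates are rounded to the nearest multiple of $1/N$.*

## 5. APPLICATIONS AND FURTHER RESULTS

### 5.1 Squares, absolute values and general powers

**Corollary 5.1.** *Let $T(x)=x^\lambda$ with $\lambda>0$. Let $e_i=\sigma_i\epsilon_i$, where the $\epsilon_i$ are independent copies of $\epsilon$ and the $\sigma_i$ are bounded away from zero and infinity. Assume (R1), $B_{1,N}^{-1}=O(1)$ and $E|\epsilon|^{2\lambda}<\infty$. If $\lambda\le1$, assume also that $P(\epsilon=0)=0$ and $E|\epsilon|^{\lambda-1}<\infty$. Then (R2) and (R3) hold, so Theorem 4.1 applies.*

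Indeed, the moment of order $2\lambda$ bounds $Eu_i^2$. For $\lambda\le1$, (2.1) gives $L(x)\le|x|^{\lambda-1}$, and we take $D=\{x:1/c\le|x|\le c\}$ with $c$ large. For $\lambda>1$, the mean value theorem gives $L(x)\le\lambda(|x|+1)^{\lambda-1}$, and we take $D=[-c,c]$. □

The two moments are just those needed for $C_i$ to have a variance and for the expectation in $B_{3,N}$ to exist. An atom at zero must be excluded when $\lambda=1$, since in one sample it adds a term proportional to $|\hat\beta_*-\beta_0|$; see Segers (2014, Lemma 2.1).

Other transformations are checked in the same way. If $\dot T$ is continuous on $[0,\infty)$, then $L(x)\le\max_{0\le y\le|x|+1}|\dot T(y)|$. If $T$ is increasing and concave, then $L(x)\le\{T(|x|)-T(0)\}/|x|$.

### 5.2 Leverage and unbounded variances

The leverage corrections that DC describe for squared residuals replace $r_i^2$ by $r_i^2/(1-\hat h_{ii})$, or $M_i$ by $(1-\hat h_{ii})M_i$, inside the brackets in (3.1). Suppose, as they do, that $\max\hat h_{ii}=o_p(N^{-1/2})$, and let $K_i$ bound $M_i$ as well. Then $\operatorname{ave}K_i\{r_i^2+M_i(\hat\gamma)\}=O_p(1)$, so either correction changes $S(\hat\gamma)$ by $o_p(N^{-1/2})$. Consistent roots of the corrected equations therefore satisfy (4.1).

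If the $Eu_i^2$ are unbounded, one may divide $T$ and $M_i$ in the $i$th term by a constant $c_i\ge1$ and multiply $w_i$ by $c_i$. This changes neither (3.1) nor (4.1). It is enough to impose (R1)–(R3) on the rescaled quantities, because the modulus $\rho$ in Appendix A only decreases.

### 5.3 The effect of a single inlier

Let $Y_i=\beta+\exp(\eta)\epsilon_i$ with standard normal $\epsilon_i$. Take $T(x)=\log x$, $w_i=1$ and $M_i=\eta+E\log|\epsilon_1|$, so that (R1), (R2) and (R4) hold. Let $\hat\beta_*$ be the order statistic of rank $\lceil N/2\rceil$ plus $\exp(-N)$.

This estimator is $N^{1/2}$ consistent, and almost surely no residual is zero. One residual has size $\exp(-N)$, so $J_N\ge N^{-1/2}(N-k\log N)\to\infty$. If (4.1) held, the root $\hat\eta$ would be consistent, contradicting Theorem 4.2(a). Thus some restriction on small residuals is unavoidable, in line with the practical warning DC give about inliers.

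## 6. DISCUSSION

Because DC list no regularity conditions, any complete proof must choose some. Conditions (R1)–(R3) retain the scope of their theorem for transformations finite at zero: nonlinear means, variances depending on the mean, estimated weights, asymmetric errors and arbitrary $N^{1/2}$ consistent preliminary fits.

For these transformations the proof uses no covering argument, maximal inequality or equicontinuity theorem, and no preliminary proof of the rate. It is essentially the classical argument for smooth estimating equations, with one derivative replaced by a secant slope. The result is local, and says nothing about additional roots far from $\alpha_0$.

For the logarithm we do use a finite grid, in the manner of Bickel (1975). What is offered there is a correct statement with a full proof; the method is not new.

## APPENDIX A. PROOF OF THE MAIN RESULT

**Proof of Theorem 4.1.** Let $\hat\alpha$ be consistent, and put $\Delta=\hat\gamma-\gamma_0=o_p(1)$. We work on the event that $\hat\gamma$ lies in the ball of (R1).

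*The identity.* For $F=f_i,M_i,w_i$, let $\bar F'=\int_0^1F'(\gamma_0+s\Delta)\,ds$, so that $F(\hat\gamma)-F=\bar F'\Delta$. Put $\delta_i=f_i(\hat\gamma)-f_i$, $q_i=q(e_i,\delta_i)$ and $\psi_i=\psi(e_i)$. Since $\phi(r_i)=\phi(e_i)-q_i\delta_i$, we have exactly

$$S(\hat\gamma)=\operatorname{ave}C_i+\hat A\Delta,\qquad \hat A=\operatorname{ave}\{u_i\bar w_i'-w_i(\hat\gamma)(q_i\bar f_i'+\bar M_i')\}.\tag{A.1}$$

We compare $\hat A$ with

$$A=\operatorname{ave}\{u_iw_i'-w_i(\psi_if_i'+M_i')\}.$$

In blocks corresponding to $(\alpha,\alpha_*,\beta)$, its expectation is $EA=(-B_{1,N},\ 0,\ B_{2,N}+B_{3,N})$.

*Dominated convergence gives $\hat A-A=o_p(1)$.* By (R1),

$$|\hat A-A|\le\operatorname{ave}K_i^2|q_i-\psi_i|+\{|\Delta|+\omega(|\Delta|)\}\operatorname{ave}K_i^2(|u_i|+|\psi_i|+1).\tag{A.2}$$

The last average has bounded mean, so the second term is $o_p(1)$.

For the first term, let $h=(N^{-1/2}\max K_i)^{1/2}\to0$. Then $\max|\delta_i|=O_p(h^2)$. With probability tending to one, therefore, $|q_i-\psi_i|\le\rho(e_i,h)$ for all $i$, where

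$$\rho(x,h)=\sup_{|\delta|\le h}|q(x,\delta)-\psi(x)|.$$

For $h\le1$ we have $\rho(x,h)\le2L(x)$. Hence, for any $c>0$ and any set $D$ as in (R3),

$$E\rho(e_i,h)\le2E[L(e_i)1\{L(e_i)>c\}]+2cP(e_i\notin D)+\sup_{x\in D}\rho(x,h).$$

The supremum tends to zero with $h$, by the mean value theorem and uniform continuity of $\psi$ near $D$. Multiply by $K_i^2$ and average. Choosing first $c$, then $D$, and then $N$ makes the three terms arbitrarily small. By Markov's inequality, the first term of (A.2) is $o_p(1)$.

*The weak law gives $A-EA=o_p(1)$.* Each entry of $A-EA$ is a sum of two terms $\operatorname{ave}a_i(X_i-EX_i)$. Here the $a_i$ are constants with $|a_i|\le K_i^2$, and the $X_i$ (either $u_i$ or $\psi_i$) are independent and uniformly integrable. Split $X_i$ according to whether $|X_i|\le c$. The bounded parts contribute variance at most $c^2N^{-1}(\max K_i^2)\operatorname{ave}K_i^2\to0$. The remaining parts contribute a mean absolute value that is uniformly small for large $c$.

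*Conclusion.* Substitute $\hat A=EA+o_p(1)$ in (A.1). Since the preliminary estimators are $N^{1/2}$ consistent,

$$S(\hat\gamma)=\operatorname{ave}C_i+(B_{2,N}+B_{3,N})(\hat\beta_*-\beta_0)-\{B_{1,N}+o_p(1)\}(\hat\alpha-\alpha_0)+o_p(N^{-1/2}).\tag{A.3}$$

The first two terms are $O_p(N^{-1/2})$, because $E|\operatorname{ave}C_i|^2\le N^{-1}\operatorname{ave}K_i^2Eu_i^2$ and the $B_{j,N}$ are bounded. By (R2), the matrix in braces has a bounded inverse with probability tending to one. If $S(\hat\gamma)=o_p(N^{-1/2})$, it follows that $\hat\alpha-\alpha_0=O_p(N^{-1/2})$, and (A.3) becomes (4.1).

For existence we use the fixed point device of Aitchison and Silvey (1958). The bound (A.2) involves $\hat\alpha$ only through $|\Delta|$. Thus (A.3) holds uniformly when $\hat\alpha$ is replaced by any $\alpha$ in the ball $|\alpha-\alpha_0|\le N^{-1/4}$. On that ball the continuous map

$$\alpha\mapsto\alpha+B_{1,N}^{-1}S(\alpha,\hat\alpha_*,\hat\beta_*)$$

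is uniformly $\alpha_0+o_p(N^{-1/4})$. With probability tending to one it maps the ball into itself. By Brouwer's theorem it then has a fixed point, which is a root. □

## APPENDIX B. PROOF FOR THE LOGARITHM

Let $\tau=N^{-k}$ and $\ell(x)=\log\max(|x|,\tau)$. Then $\ell$ is absolutely continuous with derivative $\dot\ell(x)=x^{-1}1\{|x|>\tau\}$, and

$$\log|x|=\ell(x)-\log^+(\tau/|x|).$$

We take $N$ large, and write $\lesssim$ for inequality up to a constant free of $i$ and $N$.

*Moments of the derivative.* We claim that, uniformly in $i$,

$$E|\dot\ell(e_i-s)|\lesssim\log N\quad(|s|\le a),\qquad E\dot\ell(e_i-s)-b_i\to0\quad(s\to0,\ N\to\infty).\tag{B.1}$$

The first expectation is at most $1/a+2(\sup\pi_i)\log(a/\tau)$. For the second, the event $|e_i-s|\le a$ contributes

$$\int_\tau^a\frac{\pi_i(s+x)-\pi_i(s-x)}{x}\,dx .$$

By the Hölder condition, this differs from the uniformly bounded integral $\int_0^a\{\pi_i(x)-\pi_i(-x)\}x^{-1}dx$ by at most a constant times

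$$\tau^\kappa+\int_0^a\min(x,|s|)^\kappa x^{-1}dx\to0 .$$

The contribution of $|e_i-s|>a$ differs from its value at $s=0$ by at most

$$|s|/a^2+a^{-1}P\big(\big||e_i|-a\big|\le|s|\big)\lesssim|s|.$$

This proves (B.1), and shows that the $b_i$ exist and are bounded.

*Linearization.* Fix $c>0$ and consider the ball $|\beta-\beta_0|\le cN^{-1/2}$. There $\delta_i(\beta)=f(x_i,\beta)-f(x_i,\beta_0)$ is bounded in absolute value by $h_i=cK_iN^{-1/2}$. Now let $h=\max h_i=O(N^{\nu-1/2})$, and define

$$G(\beta)=\operatorname{ave}w_i[\ell\{e_i-\delta_i(\beta)\}-\ell(e_i)]=-\operatorname{ave}w_i\int_0^{\delta_i(\beta)}\dot\ell(e_i-s)\,ds .$$

By (B.1) and (R1), $EG(\beta)=B_{3,N}(\beta-\beta_0)+o(N^{-1/2})$ uniformly on the ball.

For a fixed interval $I\subset[-2h,2h]$, put $X_i(I)=\int_I|\dot\ell(e_i-s)|\,ds$. Direct integration gives $X_i(I)\le2k\log N+4h$. Together with (B.1), this yields

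$$EX_i(I)\lesssim|I|\log N,\qquad EX_i(I)^2\lesssim h\log^2N.\tag{B.2}$$

Choose $m=O(\log^{2p}N)$ points $\beta_1,\ldots,\beta_m$ in the ball so that every point of the ball is within $\zeta=N^{-1/2}(\log N)^{-2}$ of one of them. If $\beta$ is in the ball and $|\beta-\beta_j|\le\zeta$, then

$$|G(\beta)-G(\beta_j)|\le W_j=\operatorname{ave}K_i\,X_i\big([\delta_i(\beta_j)-K_i\zeta,\ \delta_i(\beta_j)+K_i\zeta]\big).$$

By (B.2), $EW_j\lesssim\zeta\log N=o(N^{-1/2})$. Also, $W_j$ and each coordinate of $G(\beta_j)$ have variance $\lesssim N^{-1}h\log^2N$. By Chebyshev's inequality, the probability that any of these variables is further than $\varepsilon N^{-1/2}$ from its mean is

$$O(\varepsilon^{-2}h\log^{2p+2}N)\to0.$$

Hence $G(\beta)=B_{3,N}(\beta-\beta_0)+o_p(N^{-1/2})$ uniformly on the ball.

Put $Z_i=\ell(r_i)-\log|e_i|$. The bounded densities give $E\big|\ell(e_i)-\log|e_i|\big|\lesssim\tau\le N^{-1}$. When $\hat\beta_*$ is in the ball, $|\ell(r_i)-\ell(e_i)|\le X_i([-h_i,h_i])$, whose mean is $\lesssim K_iN^{-1/2}\log N$. Since $c$ is arbitrary, we obtain

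$$\operatorname{ave}w_iZ_i=B_{3,N}(\hat\beta_*-\beta_0)+o_p(N^{-1/2}),\qquad \operatorname{ave}K_i|Z_i|=o_p(1).\tag{B.3}$$

**Proof of Theorem 4.2(a).** In the notation of Appendix A,

$$S(\hat\gamma)=\operatorname{ave}w_i(\hat\gamma)\{\log|e_i|-M_i(\hat\gamma)\}+\operatorname{ave}w_iZ_i+(\operatorname{ave}Z_i\bar w_i')\Delta-N^{-1/2}J_N .$$

The first term is (A.1) with $q_i$ replaced by zero. Appendix A applies to it with $\psi_i$ also replaced by zero, and then uses only (R1) and (R2). Applying (B.3) to the next two terms, we recover (A.3) with the additional term $-N^{-1/2}J_N$ on the right.

If $J_N=o_p(1)$, then (4.1) follows as before. Conversely, (4.1) implies $\hat\alpha-\alpha_0=O_p(N^{-1/2})$, and comparing the two expansions gives $J_N=o_p(1)$. □

**Proof of Theorem 4.2(b).** When $\min|r_i|\ge\tau$, the term $J_N$ vanishes for every $\alpha$. Since (B.3) does not involve $\alpha$, both part (a) and the fixed point argument apply.

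Rounding is Le Cam's discretization device; see van der Vaart (1998, Section 5.7). It preserves $N^{1/2}$ consistency and leaves $O(N^{p/2})$ possible values in the ball $|\beta-\beta_0|\le cN^{-1/2}$. For each such value and each $i$, $P\{|e_i-\delta_i(\beta)|<\tau\}\lesssim N^{-k}$. The union of these events has probability $O(N^{1+p/2-k})$, which tends to zero for $k=p+2$. As $c$ is arbitrary, $P(\min|r_i|\ge N^{-k})\to1$. □
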